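# Counting Queries and Ranks of Theories in Frequent Set Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The border of a theory tells how many yes/no questions are needed to verify it. Algorithms for association rules, however, count rows, and they can deduce some counts from others. We ask how many counts are needed to find all frequent sets with their frequencies when every sound deduction is allowed. The answer is governed by the *rank* $\rho$, the dimension spanned by the indicator vectors of the frequent sets. Queries return exact relative frequencies. On every relation, any deterministic algorithm needs $\rho-1$ queries, even if it may use arbitrary conditions on rows and only has to verify a given answer. Conversely, with $n$ attributes, $n\rho(\rho+1)/2$ frequencies of attribute sets suffice for discovery, and so do $3n\rho$ queries with arbitrary conditions. Thus one algorithm is optimal on every relation, up to a square and a factor $n$. We give an approximate version, with a polynomial loss in accuracy. We also show that if only the frequent sets are wanted, without their frequencies, then on relations with exponentially many rows discovery by set frequencies can need $2^{\Omega(\sqrt n)}$ queries where verification needs $O(n)$.

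**Keywords:** theory of knowledge discovery, frequent sets, condensed representations, query complexity, instance optimality

## 1. Introduction

Much of the theory of knowledge discovery concerns the number of questions that an algorithm has to ask about the data. Mannila and Toivonen (1997) studied questions of the form "is this sentence interesting?" They proved that verifying a theory takes exactly one question for each sentence in its border. For sets over $n$ attributes, discovery takes at most $n+1$ times as many (Gainanov, 1984; Gunopulos et al., 2003). A similar bound holds with taxonomies (Amarilli et al., 2014).

This model leaves out an important feature of association rules. The database returns frequencies, and frequencies are also needed in the output, since confidences are computed from them (Agrawal et al., 1996). With frequencies available, the border is no longer a lower bound, because a few counts can imply many others.

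Such deductions underlie the work on condensed representations (Mannila and Toivonen, 1996). Closed sets (Pasquier et al., 1999), free sets (Boulicaut et al., 2003), disjunction-free sets (Bykowski and Rigotti, 2003), and non-derivable sets (Calders and Goethals, 2007) each exploit a particular family of rules; see Calders et al. (2006) for a survey. The rules of Calders and Goethals are complete for bounding the frequency of a set from the frequencies of its subsets. This leaves two questions. How few counts can suffice when any sets may be counted and any sound argument may be used? And can an algorithm find nearly so few without knowing the data?

We answer both up to a polynomial. View each frequent set as a 0/1 vector indexed by the rows, and let $\rho$ be the dimension spanned by these vectors. With fewer than $\rho-1$ counts, the rows can be reweighted so that no answer changes but the output does. In the other direction, the inner product of the vectors of $X$ and $Y$ is the frequency of $X\cup Y$. Counting therefore reveals linear dependencies, and a dependency stays valid when the same attributes are added to all of its sets.

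Our main result (Corollary 1) follows from these observations. If any $q$ counts determine the frequent sets of a relation and their frequencies, then a fixed algorithm finds them with at most $n(q+1)(q+2)/2$ counts. Each of the four representations above can have size superpolynomial in $n$ and $q$.

The linear algebra has well-known ancestors. Monomials are selected by linear independence in the algorithm of Möller and Buchberger (1982). Dependencies are read from moment matrices in the flat extension theorems (Curto and Fialkow, 1996; Laurent and Mourrain, 2009), and rank controls the learning of multiplicity automata (Beimel et al., 2000). The closest query result is that of Chakrabarty and Huang (2015). In our terms, they reconstruct a whole relation with $O(n)$ queries per distinct row. These methods recover the entire underlying object. The span of the frequent sets need not be closed under adding attributes, and its dimension can be exponentially smaller than the number of distinct rows.

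Section 2 gives the algorithm, and Section 3 compares the rank with earlier measures. Section 4 proves the upper and lower bounds. Approximate frequencies are treated in Section 5. Section 6 shows that the main result fails if frequencies are dropped from the output, and Section 7 lists what remains open.

## 2. A levelwise algorithm based on linear dependence

Let $R=\{1,\dots,n\}$ be the set of attributes, with $n\ge2$. A *relation* $r$ is a multiset of $N\geq 1$ rows, each a subset of $R$. The *frequency* $fr(X)$ of $X\subseteq R$ is the fraction of rows that contain $X$. Given a threshold $0<\sigma\le1$, the *theory* is
$$\mathcal Th=\{X\subseteq R\mid fr(X)\ge\sigma\}.$$
The *weighted theory* consists of $\mathcal Th$ and the frequencies of its members.

We consider two ways of accessing the data. A *frequency query* returns $fr(X)$ for a chosen set $X$. A *general query* returns the fraction of rows satisfying a chosen condition, which may be any property of a single row. A batch of queries can be answered in one pass over $r$.

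Let $\chi_X$ be the vector, indexed by the rows $t$ of $r$, with $\chi_X(t)=1$ if $X\subseteq t$ and $\chi_X(t)=0$ otherwise. We write $\chi_A$ for $\chi_{\{A\}}$. Products of vectors are taken row by row, and
$$\langle u,v\rangle=\frac1N\sum_{t\in r}u(t)v(t),\qquad \|u\|^2=\langle u,u\rangle.$$
Then $\chi_X\chi_Y=\chi_{X\cup Y}$ and $\langle\chi_X,\chi_Y\rangle=fr(X\cup Y)$. The *rank* of the theory is
$$\rho=\dim\operatorname{span}\{\chi_X\mid X\in\mathcal Th\}.$$

*Example.* Suppose every row contains exactly two of the attributes $A,B,C,D$. This holds if and only if $\|\chi_A+\chi_B+\chi_C+\chi_D-2\chi_\emptyset\|^2=0$, so it can be checked from the frequencies of sets of size at most two. It follows that for every $Y$,
$$fr(Y\cup\{D\})=2fr(Y)-fr(Y\cup\{A\})-fr(Y\cup\{B\})-fr(Y\cup\{C\}).$$
This deduction uses sets that need not be subsets of $Y\cup\{D\}$.

For a collection $\mathcal B$ of sets, let $W(\mathcal B)$ be the span of their vectors. If $\chi_Y=\sum_{B\in\mathcal B}a_B\chi_B$, we call the numbers $a_B$ *coordinates* of $Y$.

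**Lemma 1.** *If $Y$ and $Y'$ have coordinates $a$ and $a'$, then for every $D\subseteq R$,*
$$fr(Y\cup Y'\cup D)=\sum_{B,B'\in\mathcal B}a_Ba'_{B'}\,fr(B\cup B'\cup D).$$

**Proof:** Expand the product $\chi_Y\chi_{Y'}\chi_D$ and average over the rows. □

The following algorithm generates the usual candidates. It evaluates them with Lemma 1 and chooses its queries from a basis.

**Algorithm 1.** Levelwise search with a basis.
**Input:** A threshold $\sigma$ and access to $r$ by frequency queries.
**Output:** The weighted theory of $r$.
**Method:**

1. $\mathcal B:=\{\emptyset\}$; $\mathcal F_0:=\{\emptyset\}$; $i:=1$;
2. *while* $\mathcal F_{i-1}\neq\emptyset$ *do*
3. &emsp;query $fr(B\cup B'\cup D)$ for all $B,B'\in\mathcal B$ and $|D|\le2$, omitting earlier queries;
4. &emsp;$\mathcal C_i:=$ the sets of size $i$ whose subsets of size $i-1$ are all in $\mathcal F_{i-1}$;
5. &emsp;derive $fr(X\cup X')$ for all $X,X'\in\mathcal C_i\cup\mathcal B$;
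6. &emsp;$\mathcal F_i:=\{X\in\mathcal C_i\mid fr(X)\ge\sigma\}$;
7. &emsp;for each $X\in\mathcal F_i$ in turn, add $X$ to $\mathcal B$ if $\chi_X\notin W(\mathcal B)$, and record the coordinates of $X$;
8. &emsp;$i:=i+1$;
9. *od*;
10. output $\bigcup_j\mathcal F_j$ with the frequencies.

**Lemma 2.** *Algorithm 1 computes the weighted theory. At termination, the vectors of $\mathcal B$ form a basis of $W(\mathcal Th)$.*

**Proof:** We maintain the following invariant. At the start of iteration $i$, the sets in $\mathcal B$ are frequent and have independent vectors, and all frequent sets of size less than $i$ are known with their coordinates.

Every set in $\mathcal C_i\cup\mathcal B$ is obtained by adding at most one attribute to a set with known coordinates. Hence Lemma 1 and Step 3 give all the values in Step 5. Taking $X'=\emptyset$ gives $fr(X)$.

For Step 7, put $G=(fr(B\cup B'))_{B,B'\in\mathcal B}$ and $b=(fr(X\cup B))_{B\in\mathcal B}$. Step 5 supplies these values even after candidates have been added to $\mathcal B$. The matrix $G$ is invertible, being the Gram matrix of independent vectors. The projection of $\chi_X$ onto $W(\mathcal B)$ has coordinates $G^{-1}b$, and
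$$\operatorname{dist}(\chi_X,W(\mathcal B))^2=fr(X)-b^{T}G^{-1}b.\tag{1}$$
So the test can be carried out, and the invariant is preserved. □

## 3. Examples

We next compare the rank with the usual measures of the size of a theory.

*Example.* The rank is at most the number of distinct rows. It is also at most the number of frequent closed sets, since a set and its closure have the same vector.

Call $X$ *shattered* if all $2^{|X|}$ combinations of values on $X$ occur in $r$. Shattered sets are free, disjunction-free, and non-derivable. If some combination is missing, expanding its indicator by inclusion and exclusion expresses $\chi_X$ through the vectors of proper subsets of $X$. Thus the frequent shattered sets span $W(\mathcal Th)$. Counting the empty set, each of these three representations therefore has at least $\rho$ members.

*Example.* All these measures can be large while the rank is small. Take disjoint sets $R_1,R_2,R_3$ of $m$ attributes each, where $m$ is large and even, and let $j=\lfloor\log_2m\rfloor$. Use the following rows, with multiplicities proportional to the stated weights:

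- the $m$ rows $R_1\setminus\{A\}$ for $A\in R_1$, each of weight $2/m$;
- $m^2$ subsets of $R_2$ that shatter every $j$-element subset of $R_2$, each of weight $1$;
- all subsets of $R_3$, each of weight $3\cdot2^{-m}$.

Rows of the second kind exist, since a random choice fails with probability at most $(2m)^je^{-m}<1$. Choose $\sigma$ to correspond to weight $1$.

The frequent sets are the subsets of $R_1$ of size at most $m/2$, the subsets of rows of the second kind, and the singletons of $R_3$. Hence $\rho\le m^2+2m+1$.

Because of $R_1$, the positive border, the negative border, and the collections of frequent closed and free sets have exponential size. Because of $R_2$, there are $m^{\Omega(\log m)}$ frequent disjunction-free and non-derivable sets. Because of $R_3$, there are at least $2^m$ distinct rows, although every attribute is frequent. Theorem 1 below finds the weighted theory with $O(m^5)$ queries.

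*Example.* Our upper bounds apply to conjunctions of any $n$ primitive patterns, treated as attributes. For parallel episodes with distinct event types, the rows are windows. For approximate keys, the rows are pairs of tuples, and an attribute is present when the two tuples agree on it. Our lower bounds reweight rows freely, so we claim them only for ordinary relations.

## 4. Complexity of finding the frequent sets and their frequencies

Let $k$ be the size of the largest frequent set.

**Theorem 1.** (1) *Algorithm 1 uses at most $k+1$ passes and $n^2\rho^2$ frequency queries.* (2) *A variant uses at most $n$ passes and $n\rho(\rho+1)/2$ frequency queries. Apart from answering the queries, both take time polynomial in $n$, $|\mathcal Th|$, and $\log N$.*

**Proof:** There are $k+1$ iterations. The collection $\mathcal B$ only grows, and it ends with $\rho$ members. So there are $\rho(\rho+1)/2$ unordered pairs $B,B'$ in all, and $1+n+\binom n2\le n^2$ choices of $D$.

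For (2), iterate over the attributes $A=1,\dots,n$ instead of the sizes. The candidates in iteration $A$ are the sets $Y\cup\{A\}$ with $Y\subseteq\{1,\dots,A-1\}$ frequent. In Step 3 use only $D=\{A\}$. By induction, every such $Y$ has known coordinates. Lemma 1 then gives the inner product of a candidate with any candidate or any member of $\mathcal B$. Inner products within $\mathcal B$ are known from earlier iterations. The rest of the proof of Lemma 2 is unchanged.

Both versions have at most $n|\mathcal Th|$ candidates. Every linear system solved has order at most $\rho$, and its entries are frequencies. This gives the time bound. □

Say that a collection $Q$ of queries *verifies* the weighted theory of $r$ if every relation over $R$ with the same answers to $Q$ has the same weighted theory. This definition allows every sound method of deduction, whatever its cost. The queries that a correct deterministic algorithm asks on $r$ always verify its output.

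**Theorem 2.** *For every relation, any collection of general queries that verifies the weighted theory has at least $\rho-1$ members.*

**Proof:** Let $U$ be spanned by $\chi_\emptyset$ and the indicator vectors of the conditions in $Q$. If $|Q|<\rho-1$, there is a frequent set $X$ with $\chi_X\notin U$. The component of $\chi_X$ orthogonal to $U$ is nonzero and rational. Let $h$ be a positive multiple of it with integer entries, so that $\langle h,\chi_X\rangle>0$.

Choose an integer $M>\max_t|h(t)|$, and form $r'$ by taking $M+h(t)$ copies of each row $t$. Since $h\perp\chi_\emptyset$, the relation $r'$ has $MN$ rows. Since $h\perp U$, it gives the same answers to $Q$ as $r$. But the frequency of $X$ in $r'$ is $fr(X)+\langle h,\chi_X\rangle/M\ne fr(X)$. □

The model does not reveal the number of rows. If it is revealed, the same proof applies once every row of $r$ has been repeated sufficiently often. One value of $M$ serves all $Q$, because there are only finitely many conditions.

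Theorems 1 and 2 give the main result.

**Corollary 1.** *There is a deterministic algorithm with the following property for every relation and threshold. If some $q$ general queries verify the weighted theory, then the algorithm finds it with at most $n(q+1)(q+2)/2$ frequency queries.*

When $\rho$ is close to $|\mathcal Th|$, ordinary levelwise search may be cheaper. Alternating the queries of the two algorithms costs at most about twice as much as the better one.

With general queries the square disappears.

**Theorem 3.** *The weighted theory can be found deterministically with at most $3n\rho$ general queries.*

**Proof:** If a condition holds on some row of $r$, we can find such a row with $n$ queries by fixing its attribute values one at a time.

We proceed levelwise. Along with $\mathcal B$ we maintain a set $T$ of $|\mathcal B|$ rows such that the matrix $(\chi_B(t))_{B\in\mathcal B,t\in T}$ is invertible. Initially $\mathcal B=\{\emptyset\}$, and $T$ contains any one row. Let $p_X$ be the linear combination of the $\chi_B$ that agrees with $\chi_X$ on $T$. Both $p_X$ and $\chi_X$ can be evaluated on any possible row.

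Suppose the sets in $\mathcal F_{i-1}$ have known coordinates. The values $fr(B\cup\{A\})$ and Lemma 1 give $\mathcal F_i$ and its frequencies. If $\mathcal F_i$ is nonempty, query the condition
$$\chi_X(t)\ne p_X(t)\text{ for some }X\in\mathcal F_i.$$
If the answer is zero, we have coordinates for all of $\mathcal F_i$ and move to the next level. Otherwise find such a row $t$ and a corresponding set $X$, add them to $T$ and $\mathcal B$, and repeat the test. The matrix remains invertible, because $\chi_X-p_X$ vanishes on the old $T$ but not at $t$. In particular, $|\mathcal B|\le\rho$ throughout.

We use at most $n\rho$ queries for the values $fr(B\cup\{A\})$ and at most $n\rho$ for finding rows. The tests take at most $\rho-1+k\le n\rho$ more. □

The factor $n$ cannot be omitted. The $2^n$ relations with a single row have rank one and different theories, and every query on them returns one bit.

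The basis also gives a condensed representation, from which frequencies can be recovered efficiently. Its size can be compared with that of arbitrary encodings.

**Theorem 4.** (1) *Given the final $\mathcal B$ and the values $fr(B\cup B'\cup D)$ with $|D|\le1$, one can decide whether a given set is frequent, and compute its frequency if it is, in time polynomial in $n$, $\rho$, and $\log N$.*

(2) *Fix $r$, and assume that no set has frequency exactly $\sigma$. Consider the relations with $MN$ rows that have the same distinct rows and the same theory as $r$. As $M$ grows, any lossless encoding of their weighted theories needs $(\rho-1)\log_2M-O(1)$ bits on one of them. The representation in* (1) *uses $O(n\rho^2\log(MN))$ bits on each.*

**Proof:** For (1), start from $\emptyset$ and add the attributes of the given set one at a time. Suppose the current set $Y$ is frequent and has known coordinates. Lemma 1 gives $b_B=fr(Y\cup B\cup\{A\})$ for every $B\in\mathcal B$. If $b_\emptyset<\sigma$, the given set is infrequent. Otherwise $Y\cup\{A\}$ is frequent, and its coordinates are $G^{-1}b$.

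For (2), choose rows $t_1,\dots,t_\rho$ on which the basis vectors form an invertible matrix. Take $M$ copies of every row of $r$. Add between $0$ and $cM$ copies of each of $t_2,\dots,t_\rho$, and remove the same total number of copies of $t_1$. For a small enough $c>0$, depending only on $r$ and $\sigma$, no row disappears and no frequency crosses $\sigma$. By invertibility we obtain at least $(cM)^{\rho-1}$ different weighted theories, which gives the lower bound. All the relations considered have rank $\rho$, which gives the upper bound. □

## 5. The approximate algorithm

A few exceptional rows can destroy an exact dependency. We therefore define the *$\delta$-rank* $\rho_\delta(\mathcal T)$ of a collection $\mathcal T$ as the least dimension of a subspace that lies within distance $\delta$ of $\chi_X$ for every $X\in\mathcal T$. For instance, if these vectors span only $d$ dimensions after a fraction $\delta^2$ of the rows is deleted, then $\rho_\delta(\mathcal T)\le d$.

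Approximate dependencies among monomials have been computed from explicit data by Heldt et al. (2009). Here we see only frequencies, and we must control the error for sets that are never counted. The accumulation of errors below resembles that in tensor-train approximation (Oseledets, 2011). The determinant argument follows the analysis of greedy bases by DeVore et al. (2013).

The *prefixes* of $X=\{A_1<\dots<A_j\}$ are the sets $X_i=\{A_1,\dots,A_i\}$ for $0\le i\le j$, and $X_{j-1}$ is the *parent* of $X$. Given $\mathcal B$ with $\emptyset\in\mathcal B$, let $P$ be the orthogonal projection onto $W(\mathcal B)$. Define
$$v_0=\chi_\emptyset,\qquad v_i=P(\chi_{A_i}v_{i-1}),\qquad z_i=\chi_{A_i}v_{i-1}-v_i,$$
$$est(X)=\langle\chi_\emptyset,v_j\rangle,\qquad err(X)=\Big(j\sum_{i=1}^j\|z_i\|^2\Big)^{1/2}.$$
By the expansion used in Lemma 1, both $est(X)$ and $err(X)$ can be computed from the values $fr(B\cup B'\cup D)$ with $|D|\le1$.

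**Lemma 3.** (1) *If $Y$ is the parent of $X$, then $|est(X)-fr(X)|\le err(Y)$.* (2) *For every $X$,*
$$err(X)\le2|X|\max_i\operatorname{dist}(\chi_{X_i},W(\mathcal B)).$$

**Proof:** Put $e_i=\chi_{X_i}-v_i$. Then $e_0=0$ and $e_i=\chi_{A_i}e_{i-1}+z_i$. Multiplication by $\chi_{A_i}$ does not increase the norm, so
$$\|e_{j-1}\|\le\sum_{i<j}\|z_i\|\le err(Y).$$
As $P\chi_\emptyset=\chi_\emptyset$, we have $est(X)=\langle\chi_{A_j},v_{j-1}\rangle$. Therefore $fr(X)-est(X)=\langle\chi_{A_j},e_{j-1}\rangle$, and (1) follows.

For (2), put $x_i=(I-P)\chi_{X_i}$ and $y_i=(I-P)(\chi_{A_i}e_{i-1})$. Then $z_i=x_i-y_i$ and $e_i=x_i+P(\chi_{A_i}e_{i-1})$. By orthogonality,
$$\|e_i\|^2\le\|x_i\|^2+\|e_{i-1}\|^2-\|y_i\|^2.$$
Summing over $i$ gives $\sum_i\|y_i\|^2\le\sum_i\|x_i\|^2$. Hence $\sum_i\|z_i\|^2\le4\sum_i\|x_i\|^2$. Since $\|x_i\|$ is the distance of $\chi_{X_i}$ from $W(\mathcal B)$, this proves (2). □

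So a small value of $err$ certifies the estimates, and a large value points to a prefix that should join the basis.

**Algorithm 2.** Approximate search with a basis.
**Input:** Numbers $0\le\sigma\le1$ and $0<\varepsilon\le1$, and access to $r$ by frequency queries.
**Output:** A collection $\mathcal S$ with estimated frequencies.
**Method:**

1. $\mathcal B:=\{\emptyset\}$;
2. *loop*
3. &emsp;query $fr(B\cup B'\cup D)$ for all $B,B'\in\mathcal B$ and $|D|\le1$, omitting earlier queries;
4. &emsp;$\mathcal S:=\{X\mid est(Y)\ge\sigma-\varepsilon\text{ for every prefix }Y\text{ of }X\}$;
5. &emsp;if $err(X)\le\varepsilon$ for all $X\in\mathcal S$, output $\mathcal S$ and $est$, and stop;
6. &emsp;choose a smallest $X\in\mathcal S$ with $err(X)>\varepsilon$;
7. &emsp;query $fr(X_i\cup B)$ for all nonempty prefixes $X_i$ and all $B\in\mathcal B$;
8. &emsp;using (1), add to $\mathcal B$ the prefix whose vector is farthest from $W(\mathcal B)$;
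9. *end loop*.

**Theorem 5.** *Let $\mathcal T=\{X\mid fr(X)\ge\sigma-2\varepsilon\}$, let $\ell\ge1$ bound the sizes of its members, and put $\delta=\varepsilon/(4\ell)$. Algorithm 2 returns $\mathcal S$ with $\mathcal Th\subseteq\mathcal S\subseteq\mathcal T$ and $|est(X)-fr(X)|\le\varepsilon$ for all $X\in\mathcal S$. The number of frequency queries is at most*
$$4(n+1)\,\rho_\delta(\mathcal T)^2\log_2^2(1/\delta).$$

**Proof:** Suppose the algorithm stops. The parent of every nonempty set in $\mathcal S$ is in $\mathcal S$, so Lemma 3(1) gives the accuracy and the inclusion $\mathcal S\subseteq\mathcal T$. Induction along the prefixes of a frequent set shows in the same way that it belongs to $\mathcal S$.

The set $X$ in Step 6 is nonempty, and its parent $Y$ has $err(Y)\le\varepsilon$. Thus $X$ and all its prefixes belong to $\mathcal T$. By Lemma 3(2), the vector added in Step 8 has distance more than $2\delta$ from the span of the earlier ones.

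At any stage, let $s=|\mathcal B|$, let $G$ be the Gram matrix of $\mathcal B$, and put $d=\rho_\delta(\mathcal T)\ge1$. We claim that $s\le2d\log_2(1/\delta)$. As $\delta\le1/4$, we may assume $s>d$.

The determinant of $G$ is the product of the successive squared distances, so $\det G\ge(2\delta)^{2s}$. The eigenvalues of $G$ sum to at most $s$. The sum of the smallest $s-d$ of them equals the least total squared distance of the vectors from a $d$-dimensional subspace, and so it is at most $s\delta^2$. The inequality of arithmetic and geometric means gives
$$(2\delta)^{2s}\le\Big(\frac sd\Big)^d\Big(\frac{s\delta^2}{s-d}\Big)^{s-d}\le2^s\delta^{2(s-d)}.$$
The last step holds because binary entropy is at most one. Thus $2^s\le\delta^{-2d}$, which proves the claim and termination.

For the final $s$, Step 3 asks at most $(n+1)s(s+1)/2$ queries in total, and Step 7 asks at most $ns(s-1)/2$. The sum is at most $(n+1)s^2$. □

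With $\sigma=0$ the algorithm estimates every frequency, giving an $\varepsilon$-adequate representation in the sense of Mannila and Toivonen (1996).

There is also an approximate lower bound. Say that $Q$ *determines $\mathcal T$ within $\gamma$* if, in every relation with the same answers to $Q$ as $r$, the frequency of each $X\in\mathcal T$ is within $\gamma$ of $fr(X)$.

**Theorem 6.** *If $q$ general queries determine $\mathcal T$ within $\gamma$, where $0<\gamma\le1$, then $\rho_\delta(\mathcal T)\le q+1$ for $\delta=2((q+1)\gamma)^{1/4}$.*

**Proof:** Let $U$ be as in Theorem 2, and let $\|u\|_1$ be the mean of $|u(t)|$. By linear programming duality, for $X\in\mathcal T$,
$$\min_{g\in U}\|\chi_X-g\|_1=\max\{\langle h,\chi_X\rangle\mid h\perp U,\ |h(t)|\le1\text{ for all }t\}.$$
The maximum is attained at a rational $h$. Giving the rows multiplicities proportional to $1+h(t)$ preserves all answers and changes $fr(X)$ by $\langle h,\chi_X\rangle$. Hence there is $g_X\in U$ with $\|\chi_X-g_X\|_1\le\gamma$. In particular, $\|g_X\|_1\le2$.

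Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors in which no coordinate of a vector exceeds the norm of that vector in absolute value (Lindenstrauss and Tzafriri, 1977). Take such a basis $u_1,u_2,\dots$ of $(U,\|\cdot\|_1)$, and put $w=\sum_i|u_i|$. The mean of $w$ is at most $q+1$, and $|g_X(t)|\le2w(t)$ for all $X$ and $t$.

Let $M=\sqrt{(q+1)/\gamma}\ge1$, and let $\psi$ be the indicator of the rows with $w(t)\le M$. At most a fraction $(q+1)/M$ of the rows have $\psi(t)=0$. Therefore
$$\|\chi_X-\psi g_X\|^2\le\frac{q+1}M+(1+2M)\gamma\le4\sqrt{(q+1)\gamma}=\delta^2.$$
The space $\{\psi g\mid g\in U\}$ has dimension at most $q+1$. □

**Corollary 2.** *With the notation of Theorem 5, suppose that some $q$ general queries determine $\mathcal T$ within $(\varepsilon/(8\ell))^4/(q+1)$. Then Algorithm 2 uses at most $4(n+1)(q+1)^2\log_2^2(4\ell/\varepsilon)$ frequency queries.*

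## 6. The verification problem without frequencies

Suppose that we still ask frequency queries, but want only $\mathcal Th$. A collection of queries *verifies the theory* if every relation with the same answers has the same frequent sets. This task lies between two in which discovery is polynomially related to verification: the yes/no model and the model of Section 4. Nevertheless, no such relation holds here.

**Theorem 7.** *Let $n=m^2$ with $m\ge2$. There are a threshold and a family of relations, each with $n+2^{n^2}$ rows, such that*

(1) *the theory of each relation in the family can be verified with $n+m+1$ frequency queries;*

(2) *every randomized algorithm that uses frequency queries and finds the theory of every relation with probability at least $2/3$ asks, in the worst case, at least $2^m/(6m)$ queries on the family.*

**Proof:** Put $K=2^n$, and call a set *small* if it has at most $n/2$ attributes. Let $\mathcal D$ be a downward closed collection of small sets. Let $g$ be an integer function that vanishes outside $\mathcal D$ and satisfies
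$$K^{n-|X|}-1\le g(X)\le K^{n-|X|}\quad\text{for }X\in\mathcal D.$$
Define $w(T)=\sum_{X\supseteq T}(-1)^{|X\setminus T|}g(X)$. Then $w$ vanishes outside $\mathcal D$, and for $T\in\mathcal D$,
$$w(T)\ge K^{n-|T|}-1-(K-1)K^{n-|T|-1}\ge0.$$
By Möbius inversion, if we take $w(T)$ copies of each row $T$, then every set $X$ is contained in exactly $g(X)$ of these rows. We say that they *realize* $g$.

We define three kinds of relations. Each contains one copy of each of the $n$ rows $R\setminus\{A\}$, together with further rows.

- In $r_0$, the further rows realize $g(X)=K^{n-|X|}$ on all small sets.
- Let $\Pi$ be a partition of $R$ into $m$ blocks of size $m$. In $r_\Pi$, the further rows realize $g(X)=K^{n-|X|}$ on the small sets that contain no block.
- Let $|Z|=n-m+1$. In $r_Z$, the further rows are one copy of $Z$ and rows realizing the function that equals $K^{n-|X|}-1$ on small subsets of $Z$ and $K^{n-|X|}$ on the other small sets.

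All these relations have $N=n+K^n$ rows. Put $\sigma=m/N$. The family consists of the relations $r_\Pi$.

For (1), query $R$, the sets $R\setminus\{A\}$, and the blocks of $\Pi$. In any relation with the same answers, no row equals $R$, and each $R\setminus\{A\}$ makes up a fraction $1/N$ of the rows. Each block has frequency $(n-m)/N$, so no other row contains a block.

It follows that every set of size at most $n-m$ is frequent. A larger set $X$ misses fewer than $m$ attributes and hence contains a block. Its frequency is then exactly $(n-|X|)/N<\sigma$. So the theory is $\mathcal T_0=\{X\mid|X|\le n-m\}$.

For (2), note that $Z$ is frequent in $r_Z$, so the theory of $r_Z$ is not $\mathcal T_0$. A query $X$ distinguishes $r_\Pi$ from $r_0$ only if $X$ is small and contains a block. For a fixed $X$ and a uniformly random $\Pi$, this has probability at most $m2^{-m}$. It distinguishes $r_Z$ from $r_0$ only if $X$ is not small and $X\subseteq Z$. For a uniformly random $Z$, this has probability at most $2^{-(m-1)}\le m2^{-m}$.

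Suppose the algorithm asks at most $q$ queries on every $r_\Pi$. Let $E$ be the event that it outputs $\mathcal T_0$ within $q$ queries. Then $E$ has probability at least $2/3$ on each $r_\Pi$ and at most $1/3$ on each $r_Z$.

Fix the random choices of the algorithm, and apply the union bound to its first $q$ queries on $r_0$. Averaging over these choices shows that the probability of $E$ on a random $r_\Pi$ is within $qm2^{-m}$ of its probability on $r_0$. The same holds for a random $r_Z$. Hence $2qm2^{-m}\ge1/3$. □

## 7. Concluding remarks

When frequencies are both returned and required, the rank plays the role that the border plays for yes/no questions. It bounds the cost of verification from below on each relation. It bounds the cost of discovery from above within a factor $3n$ for general queries, and within a square and a factor $n$ for frequency queries. Consequently, no further system of deduction rules can save more than a polynomial number of counts over the algorithms given here.

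Two gaps remain. We do not know whether the square in Theorem 1 is needed, or whether $\rho\cdot\mathrm{poly}(n)$ frequency queries always suffice. In Corollary 2, the competing queries must be more accurate than our output by an amount that depends on $q$, and we do not know whether this dependence can be removed.

Our results concern queries and the size of representations. The algorithms still enumerate the frequent sets, and we have not tested them experimentally. Measuring the $\delta$-rank of real data would show how much counting they can save in practice.
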